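# EXACT COMPLETION OF GRAPH SIGNALS: HOW MANY SAMPLES CAN THE LAPLACIAN SAVE?

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks whether adding the Laplacian quadratic form to the nuclear norm can lower the number of noiseless entries needed to complete a matrix of graph signals exactly. Leaving aside signals that are constant on each connected component, we prove that the saving is at most polylogarithmic for matrices of bounded condition number, on every graph and under oracle tuning. For ill-conditioned matrices the saving can be polynomial, and we give a sharp bound on it in terms of the rank, the condition number and the graph spectrum. On the $d$-dimensional torus, for example, highly coherent $N\times N$ matrices of fixed rank $r\ge2$ need order $N^2$ entries under either penalty alone. Under the sum, the most favorable of them need $\Theta(N^{1+\theta})$ entries, where $\theta=\max\{\frac{2}{r+2},\frac{d-1}{2d}\}$.

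**Index Terms**—matrix completion, signal processing on graphs, exact recovery, coherence

## I. INTRODUCTION

In [1], Candès and Recht proved that nuclear norm minimization recovers an incoherent low-rank matrix from a small random set of its entries. The sampling rate was later reduced with the golfing scheme [2], [3]. By the recent work [4], a rate of order $\ell\log N$ suffices for an $N\times N$ matrix whose largest leverage score is $\ell$. Coherent matrices, for which $\ell$ is large, are handled in [5] by changing the sampling distribution. Other works add a second penalty. It is shown in [6] that a small multiple of the squared Frobenius norm does not destroy exact recovery. According to [7], in many models a combination of norms needs as many measurements, in order of magnitude, as the best single norm.

When the columns are signals on a graph, the usual second penalty is the Laplacian quadratic form [8]. Error bounds for graph-regularized estimators under noise are given in [9], [10]. Graph information also improves a sufficient sampling condition for a nonconvex algorithm [11], and it lowers the sample complexity of discrete rating models with clustered users [12]. The closest work to ours is that of Giménez-Febrer and Pagès-Zamora [13], who bound the error of the convex Laplacian-regularized estimator. They leave undetermined when tuning can drive this error to zero, and in their noiseless experiment the Laplacian term makes the estimate worse. To our knowledge, it has not been asked whether, and by how much, this term can lower the threshold for exact recovery.

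In this paper, we answer that question. Suppose that some tuning recovers a matrix of fixed rank $r$ and condition number $\chi$ from $m$ samples per column, and let $\varrho=\lambda_N/\lambda_2$ be the spectral ratio of the Laplacian. We prove that

$$N\ell\lesssim m\min\{K,\sqrt{Km}\},\qquad K\asymp\min\{\chi,\ m^{r-1},\ \varrho m\}.$$

Up to logarithms, $N\ell$ is the number of samples per column needed without the graph, so this inequality limits the saving. We show that it is attained up to constants on every torus, in all its regimes. Section II sets up the problem and its dual certificates, Section III bounds the recovery thresholds, and Section IV constructs the matrices that attain the bound.

## II. EXACT COMPLETION FOR GRAPH SIGNALS

Consider an undirected graph on $N$ vertices with nonnegative weights and no loops. Its Laplacian $L$ has eigenvalues $0=\lambda_1\le\dots\le\lambda_N$. We write $\mathcal L(X)=\mathrm{Tr}(X^\top LX)$ and $\varrho=\lambda_N/\lambda_2$, with $\varrho=\infty$ if the graph is disconnected.

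Let $Y\in\mathbb R^{N\times D}$ have rank $r\ge1$, compact SVD $Y=U\Sigma V^\top$ and condition number $\chi=\sigma_1/\sigma_r$. Let $u_i,v_j\in\mathbb R^r$ be the rows of $U,V$, and put

$$\ell=\max_{i,j}\max\{\|u_i\|^2,\|v_j\|^2\},\qquad n=N+D.$$

We denote by $\|\cdot\|$ the Euclidean or spectral norm and by $\|Z\|_\infty$ the largest absolute entry of $Z$. The largest norm of a row of $Z$ is $\|Z\|_{\rm r}$, and the largest norm of a row or column is $\|Z\|_{\rm rc}$. The letters $C,c$ denote positive absolute constants that may change from line to line.

Each entry belongs to the observed set $\Omega$ independently with probability $p$. Its indicator is $\omega_{ij}$, and $Z^\Omega=(\omega_{ij}Z_{ij})$. With noiseless observations, the estimator of [13] solves

$$\min_X\ \tfrac12\|X^\Omega-Y^\Omega\|_F^2+\beta\|X\|_*+\alpha\mathcal L(X),\qquad \alpha\ge0,\ \beta>0. \tag{1}$$

Its exactness is governed by the program

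$$\min_X\ \|X\|_*+\kappa\mathcal L(X)\quad\text{subject to}\quad X^\Omega=Y^\Omega, \tag{2}$$

where for $\kappa=\infty$ the objective is $\mathcal L(X)$.

Indeed, if $Y$ is the unique solution of (2) for a finite $\kappa$, then the minimizers of (1) with $\alpha=\kappa\beta$ tend to $Y$ as $\beta\to0$, because they are bounded and their limit points solve (2). Conversely, suppose that $Y$ is a limit of minimizers of (1) along any sequence of parameters. Each of them minimizes $(\beta\|X\|_*+\alpha\mathcal L(X))/(\alpha+\beta)$ among the matrices that agree with it on $\Omega$. Passing to a subsequence on which $\alpha/(\alpha+\beta)$ converges shows that $Y$ solves (2) for some $\kappa\in[0,\infty]$.

We therefore define two thresholds:

- $p_\kappa$ is the least $p$ for which, with probability at least $2/3$, $Y$ is the unique solution of (2).
- $p_\star$ is the least $p$ for which, with probability at least $2/3$, $Y$ is a solution of (2) for some $\kappa\in[0,\infty]$, which may depend on $Y$ and $\Omega$.

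The minima exist because the probabilities are polynomials in $p$. We have $p_\star\le p_\kappa$, and $p_0/p_\star$ bounds the saving that any tuning can extract from the graph.

### A. Dual certificates

Let $T^\perp=\{W:U^\top W=0,\ WV=0\}$, let $T$ be its orthogonal complement, and let $P_T,P_{T^\perp}$ be the orthogonal projections. Define

$$H=2LY,\qquad G_\kappa=UV^\top+\kappa H=(U+2\kappa LU\Sigma)V^\top\in T.$$

**Lemma 1.** *For $\kappa<\infty$, $Y$ solves (2) if and only if $G_\kappa+W$ is supported on $\Omega$ for some $W\in T^\perp$ with $\|W\|\le1$. It is the unique solution if, in addition, $\|W\|<1$ and no nonzero element of $T$ vanishes on $\Omega$.*

*Proof.* As in [1], the matrices $G_\kappa+W$ with $W\in T^\perp$ and $\|W\|\le1$ are the subgradients of the objective at $Y$. This gives the first claim. If $\Delta^\Omega=0$, then passing from $Y$ to $Y+\Delta$ raises the objective by at least

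$$\langle G_\kappa,\Delta\rangle+\|P_{T^\perp}\Delta\|_*\ge(1-\|W\|)\|P_{T^\perp}\Delta\|_*,$$

which gives the second. □

To build certificates we use two published inequalities. The first is the matrix Bernstein inequality [14, Thm. 1.6]. If $X_k$ are independent centered $d_1\times d_2$ matrices with $\|X_k\|\le B$, and both $\|\sum\mathbb EX_kX_k^\top\|$ and $\|\sum\mathbb EX_k^\top X_k\|$ are at most $v$, then

$$\mathbb P\big(\|\textstyle\sum X_k\|\ge t\big)\le(d_1+d_2)\exp\big(-t^2/(2v+2Bt/3)\big).$$

The second is [15, Cor. 3.12 and Rem. 3.13], applied to the symmetric dilation. If an $N\times D$ matrix $R$ has independent centered entries bounded by $B$, and the variances in each row and column sum to at most $v$, then

$$\|R\|\le C(\sqrt v+B\sqrt{\log n})\quad\text{with probability at least }1-n^{-10}. \tag{3}$$

The next lemma adapts the golfing scheme of [2], [3] to an arbitrary target, with no logarithm in the leading term.

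**Lemma 2.** *Fix a matrix $S$ and let $p\ge C\ell\log^2n$. With probability at least $0.9$, no nonzero element of $T$ vanishes on $\Omega$, and $S+W$ is supported on $\Omega$ for some $W\in T^\perp$ with*

$$\|W\|\le C\Big(1+\sqrt{\ell\log^3n/p}\Big)\zeta,\qquad \zeta=\frac{\|S\|_{\rm rc}}{\sqrt p}+\frac{\sqrt{\log n}\,\|S\|_\infty}{p}.$$

*Proof.* Define $[Z]=\max\{\|ZV\|_{\rm r},\|Z^\top U\|_{\rm r},\sqrt\ell\,\|Z\|\}$. The formula $P_TZ=ZVV^\top+UU^\top Z(I-VV^\top)$ gives $[P_TZ]\le2[Z]$. It also gives

$$\|Z\|_{\rm rc}\le2[Z],\qquad\|Z\|_\infty\le3\sqrt\ell\,[Z]\qquad(Z\in T). \tag{4}$$

Fix $Z$, let $\Omega'$ be sampled at rate $q$, and put $R=Z^{\Omega'}/q-Z$. Apply Bernstein's inequality to $R$ and to each row of $RV$ and $R^\top U$. With probability at least $1-n^{-10}$,

$$[R]\le C\sqrt\ell\Big(\sqrt{\tfrac{\log n}{q}}\,\|Z\|_{\rm rc}+\tfrac{\log n}{q}\|Z\|_\infty\Big). \tag{5}$$

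Write $\Omega$ as a union of independent sets $\Omega_0,\dots,\Omega_k$, where $k=\lceil\log_2n\rceil$, with rates $q_0=p/2$ and $q_1=\dots=q_k\ge p/(2k)$. Define

$$Z_0=S,\qquad R_t=Z_t^{\Omega_t}/q_t-Z_t,\qquad Z_{t+1}=-P_TR_t.$$

By (3) and (5), $\|R_0\|\le C\zeta$ and $[Z_1]\le C\zeta\sqrt{\ell\log n}$. For $t\ge1$, the matrix $Z_t$ lies in $T$ and is independent of $\Omega_t$. Hence (4) and (5) give $[R_t]\le\delta[Z_t]$ with $\delta=C\sqrt{\ell\log^2n/p}\le1/4$. It follows that $[Z_{t+1}]\le[Z_t]/2$ and

$$\sum_{t=1}^k\|R_t\|\le\frac{2\delta[Z_1]}{\sqrt\ell}\le C\zeta\sqrt{\ell\log^3n/p}.$$

Since $\|P_T(e_ie_j^\top)\|_F^2\le2\ell$, Bernstein's inequality also gives $\|Z^\Omega\|_F^2\ge\frac p2\|Z\|_F^2$ for all $Z\in T$, with probability at least $1-n^{-10}$. This proves the injectivity claim. It also provides a matrix $R'$ supported on $\Omega$ with $P_TR'=Z_{k+1}$ and

$$\|R'\|_F\le\sqrt{2/p}\,\|Z_{k+1}\|_F\le\sqrt{2/p}\cdot2\sqrt n\,2^{-k}[Z_1]\le C\zeta.$$

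Take $W=P_{T^\perp}(R'+\sum_{t=0}^kR_t)$. Then $S+W=R'+\sum_{t=0}^kZ_t^{\Omega_t}/q_t$ is supported on $\Omega$. The total failure probability is at most $(k+3)n^{-10}\le0.1$. □

## III. THRESHOLD ANALYSIS

In this section we bound $p_\kappa$ and $p_\star$. We begin with one assumption and three lemmas.

**Assumption 1.** *$LY\ne0$.*

This excludes only signals that are constant on every connected component. For those, the initialization proposed in [13] already equals $Y$ whenever it is defined.

The first lemma averages the certificates over $\Omega$, which produces a deterministic subgradient with short rows and columns.

**Lemma 3.** *Let $p=p_\star\le1/6$ and $m=Np$. There are $\bar\kappa\in[0,\infty)$ and $\bar W\in T^\perp$ such that $S=G_{\bar\kappa}+\bar W$ satisfies*

$$\|S\|_{\rm rc}\le6\sqrt p,\qquad\|v_j\|\,\|Se_j\|\le60\,p\sqrt m\quad\text{for all }j. \tag{6}$$

*Proof.* For $\kappa=\infty$, $Y$ solves (2) only if $H$ is supported on $\Omega$. By Assumption 1, this has probability at most $p$. So the event $\mathcal A$ that some finite $\kappa$ works has probability at least $1/2$. For each $\Omega\in\mathcal A$, fix such a $\kappa$ and a certificate $\Lambda=G_\kappa+W$ from Lemma 1. Let $\kappa_1$ be a median of $\kappa$ given $\mathcal A$. The events

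$$\mathcal A^+=\mathcal A\cap\{\kappa\ge\kappa_1\},\qquad\mathcal A^-=\mathcal A\cap\{\kappa\le\kappa_1\}$$

each have probability at least $1/4$.

Let $h$ be a row or column of $H$. Since $\mathbb E[\|h^\Omega\|^2\mid\mathcal A^+]\le4p\|h\|^2$, some $\Omega\in\mathcal A^+$ has $\|h-h^\Omega\|^2\ge\|h\|^2/3$. Off $\Omega$, the matrix $\kappa H$ equals $-(UV^\top+W)$, and $\|UV^\top+W\|=1$. Therefore $\kappa_1\|H\|_{\rm rc}\le\sqrt3<2$.

Now let $Z$ be a random matrix which, on an event $\mathcal B$ of probability at least $1/4$, is supported on $\Omega$ and has $\|Z\|_{\rm rc}\le3$. By Cauchy–Schwarz,

$$\mathbb E[Z_{ij}\mid\mathcal B]^2\le4p\,\mathbb E[Z_{ij}^2\mid\mathcal B],\qquad\text{so}\qquad\|\mathbb E[Z\mid\mathcal B]\|_{\rm rc}\le6\sqrt p. \tag{7}$$

This applies to $\Lambda$ on $\mathcal A^-$. Thus $S=\mathbb E[\Lambda\mid\mathcal A^-]$, which has the stated form, satisfies the first bound in (6).

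If $\kappa_1>0$, then (7) also applies to $(\kappa_1/\kappa)\Lambda$ on $\mathcal A^+$. Its conditional mean is $\kappa_1H+tUV^\top+W'$ with $t\ge0$ and $W'\in T^\perp$. Both this matrix and $S$ have Frobenius norm at most $6\sqrt m$. Since $\langle H,UV^\top\rangle=2\mathrm{Tr}(U^\top LU\Sigma)\ge0$, we conclude that

$$\kappa_1\|H\|_F\le6\sqrt m,\qquad\sqrt r\le6\sqrt m. \tag{8}$$

Finally, fix $j$ with $v_j\ne0$. The unit vector $y=Vv_j/\|v_j\|$ satisfies $y_j=\|v_j\|$ and $Wy=0$. On $\mathcal A^-$ we therefore have $|(\Lambda y)_i|\le a_i$, where $a_i=\|u_i\|+\kappa_1\|e_i^\top H\|$. By (8), $\|a\|\le12\sqrt m$. Isolating the $j$th term of $(\Lambda y)_i$ gives

$$\|v_j\|\,|\Lambda_{ij}|\le\omega_{ij}(a_i+3\xi_i),\qquad\xi_i=\Big(\sum_{k\ne j}\omega_{ik}y_k^2\Big)^{1/2}.$$

Before conditioning, $\xi_i$ is independent of $\omega_{ij}$ and has mean at most $\sqrt p$. Hence $\|v_j\|\,|S_{ij}|\le4p(a_i+3\sqrt p)$. Taking the Euclidean norm over $i$ proves the second bound in (6). □

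To return from $S$ to the leverage scores, we must undo the effect of the Laplacian. The next two lemmas do this for the columns and for the rows.

**Lemma 4.** *For $\kappa\ge0$, the matrix $A=I+2\kappa U^\top LU\Sigma$ satisfies*

$$\|A^{-1}\|^2\le\min\{\chi,\ \|A\|^{2(r-1)},\ 9\varrho\|A\|^2\}.$$

*Proof.* With $F=2\kappa U^\top LU\succeq0$, we have $A=\Sigma^{-1/2}(I+\Sigma^{1/2}F\Sigma^{1/2})\Sigma^{1/2}$. This gives the first bound, as well as $\|A\|\ge1$ and $\det A\ge1$. The second bound follows because $\det A$ is the product of the singular values.

For the third, we may assume $r\ge2$, $\kappa>0$ and $\varrho<\infty$. After an orthogonal change of basis, $A=I+F\Gamma$ with $\Gamma\succ0$ and $F=\mathrm{diag}(f_1\le\dots\le f_r)$. By interlacing, $2\kappa\lambda_2\le f_2\le f_r\le2\kappa\lambda_N$. By continuity it suffices to treat $f_1>0$. Then

$$A^{-1}=F^{1/2}(I+F^{1/2}\Gamma F^{1/2})^{-1}F^{-1/2},$$

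so the first row of $A^{-1}$ has norm at most $1$. The same formula for the trailing $(r-1)\times(r-1)$ block $A'$ of $A$ gives $\|A'^{-1}\|\le\sqrt\varrho$. Thus $\|Ax\|=1$ implies $|x_1|\le1$ and $\|(x_2,\dots,x_r)\|\le\sqrt\varrho\,(1+\|A\|)$. Hence $\|x\|\le3\sqrt\varrho\,\|A\|$. □

**Lemma 5.** *For $\kappa\ge0$, the matrix $E=U+2\kappa LU\Sigma$ satisfies $\|U\|_{\rm r}^2\le\min\{r,1+\log N\}\|E\|_{\rm r}^2$.*

*Proof.* Assume $\kappa>0$. The lowpass filter $\Phi_t=(I+tL)^{-1}$ is symmetric, with nonnegative entries and unit row sums. It maps the $k$th column of $E$ to that of $U$ when $t=2\kappa\sigma_k$. By Jensen's inequality,

$$U_{ik}^2\le\sum_l(\Phi_{2\kappa\sigma_k})_{il}E_{lk}^2 .$$

This gives the factor $r$. It also gives the factor $\sum_lw_l$, where $w_l=\sup_{t>0}(\Phi_te_i)_l$.

We claim that $|\{l:w_l>s\}|\le1/s$ for all $s>0$. The $k$th largest $w_l$ is then at most $1/k$, and the lemma follows. The claim is a form of the maximal ergodic inequality [16], which we prove here with the obstacle problem of the divisible sandpile [17].

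Restricting to the component of $i$, we may assume that the graph is connected and that $sN>1$. Then $\frac12h^\top Lh+\langle s\mathbf 1-e_i,h\rangle$ is coercive on $\{h\ge0\}$. Let $h$ be a minimizer and put $g=e_i-Lh$. By optimality, $g\le s$, with equality on the support of $h$. Off this support $Lh\le0$, so $g\ge0$ everywhere. Since $\sum_lg_l=1$, the support has at most $1/s$ elements. Moreover,

$$\Phi_te_i=\Phi_tg+(h-\Phi_th)/t\le s\mathbf 1+h/t,$$

so $w_l\le s$ off the support. □

We can now state the threshold for a fixed regularization weight.

**Theorem 1.** *Let $\nu=\max\{1,N\|V\|_{\rm r}^2\}$. For every $\kappa\in[0,\infty)$,*

$$\tfrac13\min\{1,\|G_\kappa\|_{\rm r}^2\}\le p_\kappa\le C\big(\nu\|G_\kappa\|_{\rm r}^2+\ell\log^3n\big).$$

*Moreover, $\ell/3\le p_0\le C\ell\log^2n$.*

*Proof.* Let $p=p_\kappa$ and let $g$ be a longest row of $G_\kappa$. Some successful $\Omega$ has $\|g^\Omega\|^2\le\frac32p\|g\|^2$. The corresponding row $w$ of the matrix $W$ in Lemma 1 is orthogonal to $g$, so

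$$\|g\|^2=\langle g^\Omega,g+w\rangle\le\|g^\Omega\|\sqrt{\|g\|^2+1}.$$

This proves the lower bound. For $\kappa=0$ the argument applies to columns too, which gives $p_0\ge\ell/3$.

For the upper bounds, apply Lemmas 1 and 2 with $S=G_\kappa$. In general, $\|S\|_{\rm rc}^2\le\nu\|S\|_{\rm r}^2$ and $\|S\|_\infty\le\sqrt\ell\,\|S\|_{\rm r}$. For $\kappa=0$, both $\|S\|_{\rm rc}^2$ and $\|S\|_\infty$ are at most $\ell$. In each case $\|W\|<1$ at the stated rate. □

The upper bound on $p_0$ is known [3], [5]. For $\kappa>0$, Theorem 1 gives the price of the regularization. When $\nu$ is bounded, $p_\kappa$ is within a constant factor of $\kappa^2\|LY\|_{\rm r}^2$ whenever this quantity lies between $C\ell\log^3n$ and $1$. The roughest vertex therefore sets the threshold.

The proof also applies with $L=I$ and $\kappa=1/(2\tau)$, which is the program of [6]. For bounded $\nu$ and $C\ell\log^3n\le p<1/3$, it shows that the critical $\tau$ is of order $\|Y\|_{\rm r}/\sqrt p$. The explicit condition $\tau\ge4\|Y^\Omega\|_F/p$ in [6] is larger by a factor of up to order $\sqrt N$.

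We turn to the main result, which limits the benefit of the graph under every tuning.

**Theorem 2.** *Under Assumption 1, let $m=Np_\star$ and $K=\min\{\chi,(36m)^{r-1},324\varrho m\}$. Then*

$$N\|U\|_{\rm r}^2\le36\,m\min\{r,1+\log N\},\qquad N\|V\|_{\rm r}^2\le60\,m\min\{K,\sqrt{Km}\}. \tag{9}$$

*Proof.* If $p_\star>1/6$, then $m>N/6\ge1/3$ and $K\ge1$, so both right-hand sides exceed $N$. Otherwise, take $S$ from Lemma 3. The matrix $SV=U+2\bar\kappa LU\Sigma$ has $\|SV\|_{\rm r}^2\le36p_\star$, and Lemma 5 gives the first bound.

The matrix $A=U^\top SV$ has the form in Lemma 4, and $\|A\|^2\le\|S\|_F^2\le36m$. Hence $\|A^{-1}\|^2\le K$. Since $Av_j=U^\top Se_j$, we obtain $\|v_j\|\le\sqrt K\|Se_j\|$. The two inequalities in (6) now give

$$\|v_j\|^2\le36Kp_\star\qquad\text{and}\qquad\|v_j\|^2\le60p_\star\sqrt{Km}.\qquad\square$$

For square matrices, [4, Thm. 1.1] gives $p_0\le C\ell\log N$. Theorem 2 then yields

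$$\frac{p_0}{p_\star}\le C\log N\,\Big(\min\{r,1+\log N\}+\min\{K,\sqrt{Km}\}\Big). \tag{10}$$

For arbitrary shapes, Theorem 1 gives (10) with $\log^2n$ as the leading factor. Thus the saving is at most polylogarithmic when $\chi$ is bounded, and in particular for rank one, however smooth the signals are. By the first bound in (9), the same is true whenever $\|V\|_{\rm r}\le C\|U\|_{\rm r}$. A polynomial saving requires both ill-conditioning and a column of unusually high leverage.

## IV. EXTREMAL EXAMPLES

We now show that polynomial savings occur and that Theorem 2 gives their true size. The matrix $A$ of Lemma 4 has all its eigenvalues in $[1,\infty)$, but it need not be normal, so it can have a very small singular value. We place a high-leverage column in the corresponding direction, where the gradients of the two penalties nearly cancel. Throughout, $D=N$ and $\kappa=1/2$. Any other positive $\kappa$ is obtained by rescaling $Y$.

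**Lemma 6.** *Let $Q\in\mathbb R^{N\times r}$, with $r<N$, have orthonormal columns and $\|Q\|_\infty\le\sqrt{2/N}$. Let $\Gamma\succ0$ and $E=Q+LQ\Gamma$. Let $x$ be a unit vector and $\varepsilon=\|Q^\top Ex\|$. Let $0<a\le1/2$, and suppose that either $a\|Ex\|^2\le1/64$ or $\|Ex\|=\varepsilon$. Then there is a matrix $V$ with orthonormal columns such that $Y=Q\Gamma V^\top$ has $\ell\ge a$ and*

$$Np_{1/2}\le C\Big(rN\|E\|_{\rm r}^2+r\log^3N+Na\varepsilon^2+(rNa\varepsilon)^{2/3}\Big). \tag{11}$$

*Proof.* Let $V_0$ consist of $r$ columns of the orthonormal discrete cosine basis of $\mathbb R^{N-1}$, so that $\|V_0\|_{\rm r}^2\le4r/N$. Define

$$V'=V_0(I-axx^\top)^{1/2},\qquad V=\begin{bmatrix}\sqrt a\,x^\top\\ V'\end{bmatrix}.$$

Then $V^\top V=I$. The singular frames of $Y$ are $Q$ and $V$ times a common orthogonal matrix. Hence the first column of $Y$ has leverage $a$, and $G_{1/2}=EV^\top$.

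Let $Np$ equal the right-hand side of (11), with $C$ large. We may assume $p\le1$. Then $2a\varepsilon^2/p\le1/64$, and $a\|Ex\|^2\le1/64$ holds under either hypothesis.

We first certify the first column, $g=\sqrt a\,Ex$. Let $\Pi=\mathrm{diag}(\omega_{11},\dots,\omega_{N1})$. By Bernstein's inequality, $Q^\top\Pi Q\succeq\frac p2I$ with probability at least $0.9$. On this event, the vector $y=\Pi Q(Q^\top\Pi Q)^{-1}Q^\top g$ is supported on the observed entries and satisfies

$$Q^\top(y-g)=0,\qquad\|y\|^2\le\frac{2a\varepsilon^2}{p},\qquad\|y\|_\infty\le\sqrt{\frac{2r}{N}}\,\frac{2\sqrt a\,\varepsilon}{p}.$$

The vector $h=\big(1,\,-\frac{\sqrt a}{1-a}V'x\big)\in\mathbb R^N$ has $V^\top h=0$ and $\|h\|^2=1/(1-a)\le2$. Thus $W_0=(y-g)h^\top$ lies in $T^\perp$, and $\|W_0\|\le\sqrt2/4$. The first column of $G_{1/2}+W_0$ is $y$. Its remaining columns form $S'=E'V'^\top$, where

$$E'=E-\frac{\sqrt a}{1-a}(y-g)x^\top,\qquad\|E'\|_{\rm r}\le2\|E\|_{\rm r}+6\sqrt{\frac rN}\,\frac{a\varepsilon}{p}.$$

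We have $\|S'\|_{\rm rc}\le2\sqrt r\,\|E'\|_{\rm r}$ and $\|S'\|_\infty\le2\sqrt{r/N}\,\|E'\|_{\rm r}$. Also, $S'$ is independent of the samples in these columns. Apply Lemma 2 to $S'$ with the frames $Q,V_0$, whose leverage scores are at most $4r/N$. With conditional probability at least $0.9$, it provides $W'$ such that $Q^\top W'=0$, $W'V_0=0$, the matrix $S'+W'$ is supported on the observed entries, and

$$\|W'\|\le C\sqrt{\frac rp}\,\|E'\|_{\rm r}\le C\Big(\sqrt{\frac rp}\,\|E\|_{\rm r}+\frac{rNa\varepsilon}{(Np)^{3/2}}\Big)\le\frac12 .$$

Then $W=W_0+[0,\ W']$ lies in $T^\perp$, has norm less than $1$, and makes $G_{1/2}+W$ supported on $\Omega$.

It remains to check injectivity. Write an element of $T$ as $Z=QB_1^\top+B_2V^\top$ with $Q^\top B_2=0$, and suppose that $Z^\Omega=0$. Its last $N-1$ columns vanish by the injectivity in Lemma 2. Since $V'$ has full column rank, $B_2=0$. The first column of $Z$ then lies in the range of $Q$, and it vanishes because $Q^\top\Pi Q\succ0$. By Lemma 1, recovery succeeds with probability at least $0.81$. □

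**Theorem 3.** *Fix $r\ge2$ and $d\ge1$. Consider the torus $\mathbb Z_s^d$ with unit weights and $s>2^{r-1}$, for which $N=s^d$ and $\varrho\asymp N^{2/d}$. Let $\chi_0\ge1$ and $\log^3N\le m\le N$, and put $K_0=\min\{\chi_0,m^{r-1},mN^{2/d}\}$. Then there is an $N\times N$ matrix of rank $r$, satisfying Assumption 1, with*

$$\chi\lesssim\chi_0,\qquad Np_{1/2}\lesssim m,\qquad N\ell\ge\min\{N/2,\ mK_0,\ m\sqrt{K_0m}\}.$$

*The implied constants depend only on $r$ and $d$.*

*Proof.* Put $K_1=\max\{1,K_0/m\}\le\min\{m^{r-2},s^2\}$. Let $b=\max\{2,\lfloor K_1^{1/(2r-4)}/3\rfloor\}$ if $r\ge3$, and $b=2$ if $r=2$. Then

$$b\le2\sqrt m,\qquad b^{r-2}<s/2,\qquad b^{r-2}\asymp\sqrt{K_1}.$$

Let the first column of $Q$ be $\mathbf 1/\sqrt N$. For $2\le k\le r$, let its $k$th column be $\sqrt{2/N}\cos(2\pi b^{k-2}i_1/s)$, where $i_1$ is the first coordinate of the vertex. These columns are orthonormal eigenvectors of $L$. The first has eigenvalue $0$, and the $k$th has eigenvalue $w_k^2$, where $w_k=2\sin(\pi b^{k-2}/s)$. Setting $w_1=w_2\sqrt{K_1/K_0}$, we have

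$$1\le w_{k+1}/w_k\le2\sqrt m,\qquad w_r/w_1\asymp\sqrt{K_0}.$$

Let $J$ be the $r\times r$ tridiagonal matrix with $3$ on the diagonal and $-1$ beside it. Put $\Theta=\mathrm{diag}(w_1,\dots,w_r)$ and $\Gamma=\Theta^{-1}J\Theta^{-1}$. Since $I\preceq J\preceq5I$, the condition number of $\Gamma$ is at most $5(w_r/w_1)^2\lesssim\chi_0$.

With $P=\mathrm{diag}(0,1,\dots,1)$ we have $LQ=QP\Theta^2$, and so

$$E=QA,\qquad A=\Theta(I+PJ)\Theta^{-1}.$$

The matrix $A$ is tridiagonal with $\|A\|\le5+2\sqrt m$, which gives $N\|E\|_{\rm r}^2\lesssim m$. By the cofactor formula, the $(r,1)$ entry of $(I+PJ)^{-1}$ is $1/\det(I+PJ)$. This determinant equals that of a positive definite matrix of order $r-1$ with diagonal entries $4$, so it is at most $4^{r-1}$. Consequently,

$$\|A^{-1}\|\ge4^{1-r}w_r/w_1\gtrsim\sqrt{K_0}.$$

Some unit vector $x$ therefore has $\varepsilon=\|Ex\|=\|Ax\|\lesssim K_0^{-1/2}$. Apply Lemma 6 with $Na=\min\{N/2,mK_0,m\sqrt{K_0m}\}$. Every term in (11) is then $\lesssim m$. Finally, $LY\ne0$ because $LQ\ne0$. □

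**Corollary 1.** *Fix $r\ge2$ and $d\ge1$. On the $d$-dimensional torus, consider the $N\times N$ matrices of rank $r$ with $LY\ne0$ and $\ell\ge1/2$. All of them have $p_0\ge1/6$ and $p_\infty\ge2/3$. As $N\to\infty$, the infima of $N^2p_\star$ and of $N^2p_{1/2}$ over these matrices are both of order $N^{1+\theta}$, where*

$$\theta=\max\Big\{\frac2{r+2},\ \frac{d-1}{2d}\Big\}.$$

*Proof.* The bound on $p_0$ is in Theorem 1, and the bound on $p_\infty$ follows from the first step of the proof of Lemma 3.

For the lower bound, let $m=Np_\star$. By (9), either $m\gtrsim N$ or

$$N^2\lesssim Km^3\lesssim\min\{m^{r+2},\ m^4N^{2/d}\}.$$

In both cases $m\gtrsim N^\theta$.

For the upper bound, apply Theorem 3 with $m=N^\theta$ and $\chi_0=m^{r-1}$. Then $K_0m^3\ge N^2$. Since $\theta\le1/2$, we also have $K_0m\ge N$. Hence $\ell\ge1/2$. □

On the two-dimensional torus, the least numbers of entries for ranks $2,3,4,5$ are thus of order $N^{3/2}$, $N^{7/5}$, $N^{4/3}$ and $N^{9/7}$. From rank $6$ onward the order stays at $N^{5/4}$.

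The last result shows that the rank-two saving needs no geometry.

**Theorem 4.** *Consider any graph with $N\ge3$ and $L\ne0$, and let $\eta$ be the ratio of its largest weighted degree to its average weighted degree. There is an $N\times N$ matrix of rank two with*

$$p_0\ge\frac{c}{\eta^2},\qquad p_{1/2}\le\frac{C\eta^2}{\sqrt N},\qquad0<\mathcal L(Y)\le\frac{\lambda_N}{\sqrt N}\|Y\|_F^2 .$$

*Proof.* Take a unit vector $f\perp\mathbf 1$ with $\|f\|_\infty\le\sqrt{2/N}$. The average of $f^\top Lf$ over all permutations of its entries is $\mathrm{Tr}(L)/(N-1)$. We may therefore assume that $\lambda=f^\top Lf$ is at least the average degree. Then $\|Lf\|\le2\eta\lambda$ and $\|Lf\|_\infty\le2\eta\lambda\sqrt{2/N}$. With $b=N^{1/4}$, put

$$Q=\Big[\frac{\mathbf 1}{\sqrt N},\ f\Big],\qquad\Gamma=\frac1\lambda\begin{bmatrix}2b^2&b\\ b&1\end{bmatrix},\qquad x=\frac{(-2,\ b)^\top}{\sqrt{4+b^2}}.$$

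Then

$$E=Q+\frac{Lf}{\lambda}\,[\,b,\ 1\,],\qquad Q^\top E=\begin{bmatrix}1&0\\ b&2\end{bmatrix}.$$

It follows that $N\|E\|_{\rm r}^2\le C\eta^2\sqrt N$, $\varepsilon\le2/b$ and $\|Ex\|\le3\eta$. Lemma 6 with $a=1/(576\eta^2)$ gives $Np_{1/2}\le C\eta^2\sqrt N$, and Theorem 1 gives $p_0\ge a/3$. Finally, $\mathcal L(Y)=(b^2+1)/\lambda$ and $\|Y\|_F^2\ge4b^4/\lambda^2$. □

On expanders, where $\varrho$ is bounded and $\eta\le2\varrho$, this example cannot be improved. By (9), every matrix with $LY\ne0$ and $\ell$ bounded below needs at least order $N^{3/2}$ entries there, whatever its rank and condition number.

These results give the noiseless observation of [13] a precise scope. For well-conditioned matrices, or matrices without unusually influential columns, no fixed graph and no tuning lowers the exact recovery threshold by more than logarithmic factors, while a large Laplacian weight raises it. Outside these classes the sum of the two penalties can be polynomially better than either one, to the extent allowed by (9). The examples rely on a cancellation that ties $\kappa$ to the scale of $Y$, so they describe the best case and not typical data. We have not determined whether the logarithmic factors in (10) are necessary.
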